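\documentclass[letterpaper,12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Ch}{\widehat{C}}

\begin{document}

\title[A Short Proof of the Characterization of 2SMH-DA]{Affirmative Action Policies in India:\\ A Short Proof of the Characterization of 2SMH-DA}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Public positions in India are allocated subject to vertical and horizontal reservations. S\"onmez and Yenmez express the Supreme Court's requirements as five axioms. For finite markets with strict preferences, distinct merit scores, disjoint reserved categories, and possibly overlapping horizontal reservations, they show that 2SMH-DA is the only strategy-proof mechanism that satisfies these axioms. This paper proves their theorem in the same generality by a short argument that invokes no outside result. The main steps are a threshold formula for rejection by a single category and one counting argument. The equivalence of the axioms with stability, and the Pareto dominance of 2SMH-DA over other mechanisms that satisfy them, follow in a few more lines.
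\end{abstract}

\maketitle

\section{Introduction}

In \textit{Indra Sawhney (1992)}, the Supreme Court of India distinguished two forms of affirmative action. A \textit{vertical reservation} (VR) gives a group positions in addition to the open positions that its members win. A \textit{horizontal reservation} (HR) only places a floor on the number of positions that a group receives. The Court clarified how the two interact in \textit{Saurav Yadav (2020)}.

\citet{SY24} translate the later judgment into five axioms for markets with many institutions. They propose the \textit{2SMH-DA} mechanism, which runs the deferred acceptance (DA) algorithm of \citet{GS62} with the \textit{two-step meritorious horizontal} (2SMH) choice rule at every institution. Their main theorem, Theorem~\ref{thm:main} below, characterizes this mechanism by the five axioms and strategy-proofness. They also show that the axioms amount to stability under 2SMH (Theorem~\ref{thm:stable}) and that 2SMH-DA Pareto dominates every other mechanism that obeys them (Theorem~\ref{thm:pareto}). All three theorems are theirs. The contribution of this paper is a simpler proof.

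\subsection{What the Original Proof Requires}

The original argument has nineteen lemmas and draws on three bodies of earlier work. The first is the axiomatic characterization of 2SMH at a single institution \citep[Theorem~3]{SY22}. The second is choice theory: the substitutability of greedy choice in a matroid \citep{F01} and the decomposition of path independence \citep{AM81}. The third is the theory of matching with contracts, which supplies the individual-optimal stable matching, the rural hospitals theorem, and the strategy-proofness of DA \citep[Theorems~4, 8, and~11]{HM05}.

The proof given here has seven short lemmas and assumes none of these results.

\subsection{A Proof via One Formula and One Count}

Within a category, call an applicant \textit{redundant} if she adds nothing to the number of HR-protected positions that the applicants above her can fill. Suppose that the category has $r$ positions and that the whole pool $P$ of applicants can fill $n(P)$ HR-protected positions. Then an applicant is rejected exactly when she is redundant and at least $r-n(P)$ redundant applicants outrank her. A larger pool has more redundant applicants and a lower threshold, so a rejected applicant stays rejected. A one-line exchange inequality shows that the axioms force the selection of every applicant who is not redundant. This identifies the choice rule.

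Across institutions, take two assignments that satisfy the axioms at profiles differing only in one individual's preferences. Let each institution choose among those who demand it under \emph{both} assignments. Counting the people chosen shows that, if the individual is unassigned in the first, the second cannot give her a job that she found acceptable in the first. Strategy-proofness, uniqueness, and Pareto dominance all follow from this one fact. In particular, the optimality of DA is a consequence of the proof and needs no separate argument.

\subsection{Organization of the Rest of the Paper}

Section~\ref{sec:model} sets up the model and the axioms. Section~\ref{sec:stable} covers the choice rule and stability. Section~\ref{sec:DA} states the main theorem and discusses earlier work, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:aux} analyzes a single institution, and Appendix~\ref{app:proofs} proves the theorems.

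\section{Model}\label{sec:model}

The model is that of \citet{SY24}. The set $\cI$ of individuals and the set $\cJ$ of institutions, called \textit{jobs}, are finite. Individual $i$ has a strict ranking $\succ_i$ of $\cJ\cup\{\emptyset\}$, with weak version $\succeq_i$, where $\emptyset$ means being unassigned. Every such ranking is allowed, and $\succ$ denotes a profile of rankings. Job $j$ is \textit{acceptable} to $i$ if $j\succ_i\emptyset$. Job $j$ gives the individuals distinct merit scores $\sigma_j(i)$, and $i$ \textit{outranks} $k$ at $j$ if $\sigma_j(i)>\sigma_j(k)$. Throughout, $S+i$ stands for $S\cup\{i\}$ and $S-k$ for $S\setminus\{k\}$.

\subsection{VR Policy}

Let $\cR$ be the set of reserved categories, $o$ the open category, and $\cV=\cR\cup\{o\}$. Job $j$ has $r_j^v\geq 0$ positions in category $v\in\cV$, for which the individuals in $\cI^v$ are eligible. Here $\cI^o=\cI$, and the sets $\cI^c$ with $c\in\cR$ are pairwise disjoint.

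\subsection{HR Policy}

Each individual has an arbitrary subset of a finite set $\cT$ of traits. Of the category-$v$ positions at job $j$, a number $r_j^{v,t}$ are HR-protected for trait $t$, with $\sum_{t}r_j^{v,t}\leq r_j^v$. A \textit{trait-matching} of $S\subseteq\cI^v$ pairs some members of $S$ one-to-one with HR-protected positions of $(j,v)$, so that each paired individual has the trait of her position. Let $n_j^v(S)$ be the largest size of such a matching.

\subsection{Assignments and Mechanisms}

An \textit{assignment} is a map $\alpha:\cI\to(\cJ\times\cV)\cup\{\emptyset\}$ such that each set $\alpha_j^v=\alpha^{-1}(j,v)$ lies in $\cI^v$ and has at most $r_j^v$ members. Write
\[
\vec\alpha_j=(\alpha_j^v)_{v\in\cV}\qquad\text{and}\qquad \alpha_j=\bigcup_{v\in\cV}\alpha_j^v .
\]
Individuals care only about jobs, so $(j,v)$ is ranked as $j$ is. A \textit{mechanism} $\psi$ maps each profile $\succ$ to an assignment $\psi(\succ)$.

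\subsection{\textit{Saurav Yadav (2020)} Axioms}

\begin{definition}\label{def:axioms}
An assignment $\alpha$ is \textit{compliant} at $\succ$ if it satisfies the five axioms below. Axioms (ii)--(iv) are imposed for every $j\in\cJ$, $v\in\cV$, and $i\in\cI^v$ with $j\succ_i\alpha(i)$.
\begin{enumerate}[(i)]
\item \textit{Individual rationality}: $\alpha(i)\succeq_i\emptyset$ for every $i\in\cI$.
\item \textit{Non-wastefulness}: $|\alpha_j^v|=r_j^v$.
\item \textit{Maximal accommodation of HR protections}: $n_j^v(\alpha_j^v+i)\leq n_j^v(\alpha_j^v)$.
\item \textit{No justified envy}: for each $k\in\alpha_j^v$,
\[
\sigma_j(k)>\sigma_j(i)\quad\text{or}\quad n_j^v(\alpha_j^v-k+i)<n_j^v(\alpha_j^v).
\]
\item \textit{Compliance with VR protections}: whenever $\alpha(i)=(j,c)$ with $c\in\cR$, the requirements in (ii)--(iv) hold for this $i$ and $j$ with $v=o$.
\end{enumerate}
A mechanism satisfies an axiom if its outcome does so at every profile. It is \textit{compliant} if it satisfies all five.
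\end{definition}

\section{Compliance as a Stable Assignment Problem}\label{sec:stable}

\subsection{2-Step Meritorious Horizontal Choice Rule}

Both rules below are due to \citet{SY22}. The first selects a set $M_j^v(P)$ from a pool $P\subseteq\cI^v$.

\begin{quote}
\textbf{Meritorious Horizontal Choice Rule $M_j^v$}

\noindent\textbf{Step 1.} Start with $X=\emptyset$. As long as some $i\in P$ has $n_j^v(X+i)>n_j^v(X)$, pick the one with the highest merit score and add her to $X$.

\noindent\textbf{Step 2.} Add the other members of $P$ in decreasing order of merit, until $\min\{r_j^v,|P|\}$ individuals are selected in all.
\end{quote}

The second applies this rule to the open category and then to each reserved category.

\begin{quote}
\textbf{2SMH Choice Rule $\vec C_j$}

\noindent Given applicants $I\subseteq\cI$, form the pools
\[
P_j^o(I)=I,\qquad P_j^c(I)=\big(I\setminus M_j^o(I)\big)\cap\cI^c\quad(c\in\cR).
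\]
Set $C_j^v(I)=M_j^v(P_j^v(I))$ and $\vec C_j(I)=(C_j^v(I))_{v\in\cV}$.
\end{quote}

The sets $C_j^v(I)$ are disjoint, and their union is denoted by $\Ch_j(I)$. Job $j$ \textit{rejects} the remaining members of $I$.

\subsection{Stability of an Assignment}

\begin{definition}
An assignment $\alpha$ is \textit{stable} under 2SMH at $\succ$ if
\begin{enumerate}[(1)]
\item it is individually rational,
\item $\vec C_j(\alpha_j)=\vec\alpha_j$ for each job $j$, and
\item $i\notin\Ch_j(\alpha_j+i)$ whenever $j\succ_i\alpha(i)$.
\end{enumerate}
\end{definition}

\begin{theorem}[\citealp{SY24}]\label{thm:stable}
In the model of Section~\ref{sec:model}, at every profile, the compliant assignments are exactly those that are stable under 2SMH.
\end{theorem}

\section{Characterization of 2SMH-DA}\label{sec:DA}

\subsection{2SMH-DA Mechanism}

The mechanism is defined by the following algorithm.

\begin{quote}
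\textbf{2SMH-DA Mechanism $\varphi$}

\noindent Initially no job holds anyone.

\noindent\textbf{Step $s$ $(s\geq1)$.} Everyone who is not held applies to her best acceptable job that has not yet rejected her, if there is one. Let $I_j^s$ consist of the new applicants to $j$ and those whom $j$ already holds. Job $j$ now holds $\Ch_j(I_j^s)$, in the categories given by $\vec C_j(I_j^s)$, and rejects the rest. If nobody is rejected, the algorithm stops and the held positions become final.
\end{quote}

Nobody applies to the same job twice, so the algorithm stops.

\begin{definition}
An assignment \textit{Pareto dominates} another if everyone weakly prefers it and someone strictly prefers it. A mechanism Pareto dominates a different mechanism if its outcome Pareto dominates the other's at every profile where the two outcomes differ.
\end{definition}

\begin{theorem}[\citealp{SY24}]\label{thm:pareto}
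In the model of Section~\ref{sec:model}, every compliant mechanism other than 2SMH-DA is Pareto dominated by 2SMH-DA.
\end{theorem}

\begin{definition}
A mechanism $\psi$ is \textit{strategy-proof} if $\psi(\succ)(i)\succeq_i\psi(\succ_i',\succ_{-i})(i)$ for all profiles $\succ$, individuals $i$, and rankings $\succ_i'$.
\end{definition}

\begin{theorem}[\citealp{SY24}]\label{thm:main}
In the model of Section~\ref{sec:model}, 2SMH-DA satisfies individual rationality, non-wastefulness, maximal accommodation of HR protections, no justified envy, compliance with VR protections, and strategy-proofness. No other mechanism satisfies all six.
\end{theorem}

\subsection{Related Literature in Matching Theory and Market Design}

The closest work is \citet{SY22,SY24}. Lemma~\ref{lem:unique} below is a single-category form of the characterization in the first paper. The properties in Lemma~\ref{lem:job} are established in the second, which is also the source of the demand sets and of one direction of Lemma~\ref{lem:demand}. All of these are proved here from the definitions.

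There is a more general route to results of this kind. \citet{DIY25} give a method for lifting a characterization of choice rules to a characterization of DA, and they apply it to overlapping reserves and matroidal objectives. \citet{EMY26} use that method for a broad class of distributional preferences. A proof of Theorem~\ref{thm:main} along this route needs the lifting theorem, together with a characterization of 2SMH and its regularity properties as inputs. For a single category, \citet{AT26} give a new proof that the meritorious horizontal rule is merit-optimal. They represent it as greedy choice in an elongated matroid that depends on the pool, and they use symmetric basis exchange and Gale's lemma on greedy bases. They do not treat the mechanism. The bases of their matroid are the sets over which merit is maximized in Lemma~\ref{lem:unique}, but no exchange property of that family is needed here.

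Several devices in the proof are classical. Lemma~\ref{lem:span} is a basic property of transversal matroids \citep{EF65}, proved by the usual alternating path. The description of a greedy set through the ranks of initial segments is standard \citep{E71}, and \citet{F01} shows that greedy choice is substitutable. The threshold formula in Lemma~\ref{lem:threshold} carries this description through the second step of the rule. The minimal spanning set in Lemma~\ref{lem:unique} is the familiar circuit argument.

Lemma~\ref{lem:count} is a two-profile version of the lone wolf, or rural hospitals, theorem \citep{MW70}. Size monotonicity is used to prove such theorems by \citet{A02}, \citet{F03}, and \citet{HM05}. The last of these papers also passes from that theorem to strategy-proofness by truncating a ranking, after first constructing the individual-optimal stable outcome. The use of a report with one acceptable job to prove uniqueness follows \citet{AB94} and \citet{SY24}; see \citet{HK17} for general results on the uniqueness and optimality of stable, strategy-proof rules. The saving here comes from carrying out the count directly across two profiles, for arbitrary compliant assignments. One lemma then does the work of the three theorems of Hatfield and Milgrom used in the original proof.

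\section{Conclusion}\label{sec:conclusion}

Apart from individual rationality, the \textit{Saurav Yadav (2020)} axioms apply one test to every category of every job. Exactly one selection from each pool passes the test, and a threshold describes whom it rejects. A single count then leads to the characterization of 2SMH-DA. Traits enter the argument only through \eqref{eq:basic} and Lemma~\ref{lem:span} below. The proof is therefore unchanged if each $n_j^v$ is replaced by any matroid rank function on $\cI^v$ that is bounded by $r_j^v$.

\appendix

\section{Additional Terminology and Auxiliary Results}\label{app:aux}

A job $j$ is fixed throughout this appendix, and its index is dropped. Until Section~\ref{app:job}, a category $v$ is fixed as well. All individuals then belong to $\cI^v$, and $n$, $r$, $M$ stand for $n_j^v$, $r_j^v$, $M_j^v$. Directly from the definition of $n$,
\begin{equation}\label{eq:basic}
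n(\emptyset)=0,\qquad n(S)\leq n(S+i)\leq n(S)+1,\qquad n(S)\leq r .
\end{equation}

\subsection{Additional Terminology}

A set $S$ \textit{spans} $i$ if $n(S+i)=n(S)$. For a pool $P$, let $P_{>i}$ be the set of its members who outrank $i$, and let
\[
G(P)=\{i\in P: P_{>i}\text{ does not span }i\}.
\]
The members of $P\setminus G(P)$ are \textit{redundant} in $P$.

An individual $i\notin S$ has a \textit{claim} against $S$ if
\begin{itemize}
\item $|S|<r$, or
\item $S$ does not span $i$, or
\item $i$ outranks some $k\in S$ with $n(S-k+i)\geq n(S)$.
\end{itemize}
These are the negations of the requirements (ii)--(iv) in Definition~\ref{def:axioms}. A set $S\subseteq P$ is \textit{claim-free} in $P$ if $|S|\leq r$ and no member of $P\setminus S$ has a claim against it.

\subsection{Properties of the Meritorious Horizontal Choice Rule}

\begin{lemma}\label{lem:span}
Let $S\subseteq T$. If $S$ spans $i$, then so does $T$. If $S$ spans every member of $T$, then $n(S)=n(T)$.
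\end{lemma}

\begin{proof}
Suppose that $T$ does not span $i$. Then $i\notin T$, and every maximum trait-matching of $T+i$ covers $i$. Let $\mu$ be one of them, and let $\nu$ be a maximum trait-matching of $S$. The component of $i$ in the symmetric difference of $\mu$ and $\nu$ is an alternating path that starts at $i$ with an edge of $\mu$. If it ended at an individual, switching $\mu$ along it would give a maximum trait-matching of $T+i$ that misses $i$. So it ends at a position, and switching $\nu$ along it gives a trait-matching of $S+i$ larger than $\nu$. Hence $S$ does not span $i$.

For the second statement, add the members of $T$ to $S$ one at a time and apply the first.
\end{proof}

\begin{lemma}[Threshold formula]\label{lem:threshold}
Step~1 of $M$ picks exactly $G(P)$ from $P$, and $|G(P)|=n(G(P))=n(P)$. Consequently,
\begin{equation}\label{eq:threshold}
i\in P\setminus M(P)\iff
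\begin{array}{l}
i\text{ is redundant in }P\text{, and at least }r-n(P)\\
\text{redundant members of }P\text{ outrank her.}
\end{array}
\end{equation}
In particular, $P\subseteq Q$ implies $P\setminus M(P)\subseteq Q\setminus M(Q)$.
\end{lemma}

\begin{proof}
When $i$ is picked, the set $X$ of earlier picks spans every member of $P_{>i}$. By Lemma~\ref{lem:span}, $n(X\cup P_{>i})=n(X)<n(X+i)$. So $X\cup P_{>i}$ does not span $i$, and neither does its subset $P_{>i}$. Thus every pick lies in $G(P)$.

Each pick raises $n$ by one, and the final set $X$ spans every member of $P$, so $|X|=n(X)=n(P)$. Also $|G(P)|=n(P)$, because adding the members of $P$ in decreasing order of merit raises $n$ exactly at the members of $G(P)$. Hence $X=G(P)$.

Step~2 gives the other $r-n(P)$ positions to redundant members in order of merit, which is \eqref{eq:threshold}. When the pool grows, redundant members stay redundant by Lemma~\ref{lem:span}, and the threshold $r-n(P)$ does not rise. This proves the last statement.
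\end{proof}

\begin{lemma}\label{lem:unique}
$M(P)$ is the unique claim-free set in $P$.
\end{lemma}

\begin{proof}
Consider the sets $S\subseteq P$ with $|S|=\min\{r,|P|\}$ and $n(S)=n(P)$. By Lemma~\ref{lem:threshold}, $M(P)$ is such a set. One with the largest total merit score is claim-free: the two equalities exclude the first two kinds of claim, and a claim of the third kind would give another such set with a larger total. So a claim-free set exists.

Now let $S$ be any claim-free set, and let $i\in P\setminus S$. Since $S$ spans $i$, there is a minimal $K\subseteq S$ that spans $i$. For each $k\in K$, minimality and \eqref{eq:basic} give
\[
n(K-k+i)=n(K-k)+1\geq n(K)=n(K+i).
\]
So $K-k+i$ spans $k$. By Lemma~\ref{lem:span} so does $S-k+i$, that is, $n(S-k+i)=n(S+i)=n(S)$. As $i$ has no claim, $k$ outranks $i$. Hence $K\subseteq P_{>i}$, and $i$ is redundant by Lemma~\ref{lem:span}. This shows that $G(P)\subseteq S$.

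If $k\in S\setminus G(P)$ and $i\in P\setminus S$, then $S-k+i$ contains $G(P)$, so $n(S-k+i)=n(P)\geq n(S)$. Again $k$ outranks $i$. Finally, $|S|=\min\{r,|P|\}$, since there is no claim of the first kind. So $S$ is $G(P)$ filled up in order of merit, which is $M(P)$.
\end{proof}

\subsection{Properties of the 2SMH Choice Rule}\label{app:job}

\begin{lemma}\label{lem:job}
Let $I\subseteq I'\subseteq\cI$.
\begin{enumerate}[(a)]
\item Anyone rejected from $I$ is rejected from $I'$. Equivalently, $\Ch(I')\cap I\subseteq\Ch(I)$.
\item $|\Ch(I)|\leq|\Ch(I')|$.
\item If $\Ch(I')\subseteq I$, then $\vec C(I)=\vec C(I')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:threshold}, applied to the open category, gives $P^v(I)\subseteq P^v(I')$ for every $v$. An individual is rejected from $I$ exactly when she lies in $P^v(I)\setminus M^v(P^v(I))$ for every $v$ for which she is eligible. So Lemma~\ref{lem:threshold} also gives (a). Part (b) holds because $|\Ch(I)|=\sum_v\min\{r^v,|P^v(I)|\}$.

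For (c), note that a claim-free set remains claim-free in any smaller pool that contains it. By Lemma~\ref{lem:unique}, therefore, $C^o(I)=C^o(I')$. It follows that $C^c(I')\subseteq P^c(I)\subseteq P^c(I')$ for each $c\in\cR$, and the same reasoning gives $C^c(I)=C^c(I')$.
\end{proof}

\section{Proofs of Theorems \ref{thm:stable}--\ref{thm:main}}\label{app:proofs}

Theorem~\ref{thm:pareto} comes last, because it follows from the proof of Theorem~\ref{thm:main}. Given an assignment $\alpha$ and a profile $\succ$, the \textit{demand set} of job $j$ is
\[
D_j(\alpha,\succ)=\{i\in\cI: j\succeq_i\alpha(i)\},
\]
written $D_j$ when there is no ambiguity. It consists of $\alpha_j$ and the individuals with $j\succ_i\alpha(i)$.

\subsection{Proof of Theorem \ref{thm:stable}}

\begin{lemma}\label{lem:demand}
An individually rational assignment $\alpha$ is compliant if and only if $\vec C_j(D_j)=\vec\alpha_j$ for every job $j$. In particular, two assignments that are compliant at the same profile and give everyone the same job (or none) are equal.
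\end{lemma}

\begin{proof}
Axioms (ii)--(iv) say that no $i\in\cI^v$ with $j\succ_i\alpha(i)$ has a claim against $\alpha_j^v$. Axiom (v) says that no holder of a reserved position at $j$ has a claim against $\alpha_j^o$. Since the reserved categories are disjoint, the four axioms together say exactly that, for every $j$ and every $c\in\cR$,
\[
\alpha_j^o\text{ is claim-free in }D_j\qquad\text{and}\qquad
\alpha_j^c\text{ is claim-free in }(D_j\setminus\alpha_j^o)\cap\cI^c .
\]
By Lemma~\ref{lem:unique}, this is the equation $\vec C_j(D_j)=\vec\alpha_j$. The last statement holds because demand sets do not depend on the assigned categories.
\end{proof}

Let $\alpha$ be compliant. By Lemmas~\ref{lem:demand} and~\ref{lem:job}(c), $\vec C_j(I)=\vec\alpha_j$ whenever $\alpha_j\subseteq I\subseteq D_j$. Taking $I=\alpha_j$, and $I=\alpha_j+i$ with $j\succ_i\alpha(i)$, shows that $\alpha$ is stable.

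Conversely, let $\alpha$ be stable. Each $i\in D_j\setminus\alpha_j$ is rejected from $\alpha_j+i$, and hence from $D_j$ by Lemma~\ref{lem:job}(a). So Lemma~\ref{lem:job}(c) gives $\vec C_j(D_j)=\vec C_j(\alpha_j)=\vec\alpha_j$, and $\alpha$ is compliant by Lemma~\ref{lem:demand}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\begin{lemma}\label{lem:DA}
2SMH-DA is compliant.
\end{lemma}

\begin{proof}
Let $A_j^s\supseteq I_j^s$ be the set of all applicants to $j$ in Steps $1,\dots,s$. Then $\vec C_j(I_j^s)=\vec C_j(A_j^s)$, by induction on $s$. Indeed, the two sets coincide for $s=1$. For $s>1$, the induction hypothesis shows that each member of $A_j^s\setminus I_j^s$ is rejected from $A_j^{s-1}$. By Lemma~\ref{lem:job}(a) she is rejected from $A_j^s$, so Lemma~\ref{lem:job}(c) gives the equality.

The outcome is individually rational, since applications go only to acceptable jobs. When the algorithm stops, each individual has applied to exactly the jobs that she weakly prefers to her outcome. So the final set $A_j^s$ is $D_j$, and Lemma~\ref{lem:demand} applies.
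\end{proof}

\begin{lemma}[Counting lemma]\label{lem:count}
Let the profiles $\succ$ and $\succ'$ agree except possibly for individual $i$. Let $\alpha$ be compliant at $\succ$, and let $\beta$ be compliant at $\succ'$. If $\beta$ gives $i$ a job that is acceptable under $\succ_i$, then $\alpha(i)\neq\emptyset$.
\end{lemma}

\begin{proof}
Suppose that $\alpha(i)=\emptyset$. Put
\[
A_j=D_j(\alpha,\succ),\qquad B_j=D_j(\beta,\succ'),\qquad W=\bigcup_{j\in\cJ}\Ch_j(A_j\cap B_j).
\]
By Lemma~\ref{lem:demand}, $\Ch_j(A_j)=\alpha_j$ and $\Ch_j(B_j)=\beta_j$. By Lemma~\ref{lem:job}(a), $W$ therefore contains $\alpha_j\cap B_j$ and $\beta_j\cap A_j$ for every $j$.

Take any job $j$ and any $k\in\alpha_j$. Then $k\neq i$, so $k$ has the same ranking at both profiles. If $j\succeq_k\beta(k)$, then $k\in\alpha_j\cap B_j$. Otherwise $\beta(k)\succ_k j\succ_k\emptyset$, so $\beta$ gives her a job $j'$ and $k\in\beta_{j'}\cap A_{j'}$. In both cases $k\in W$.

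Individual $i$ is also in $W$: if $j$ is her job under $\beta$, then $j\succ_i\emptyset=\alpha(i)$, so $i\in\beta_j\cap A_j$. Together with Lemma~\ref{lem:job}(b), this yields
\[
\sum_j|\alpha_j|+1\;\leq\;|W|\;\leq\;\sum_j|\Ch_j(A_j\cap B_j)|\;\leq\;\sum_j|\Ch_j(A_j)|\;=\;\sum_j|\alpha_j|,
\]
a contradiction.
\end{proof}

\noindent\textit{Strategy-proofness.} Suppose that $i$ strictly prefers $\beta=\varphi(\succ_i',\succ_{-i})$ to $\varphi(\succ)$ under $\succ_i$. Then $\beta$ gives her a job $j$ that is acceptable under $\succ_i$ and that rejects her in the run at $\succ$. Obtain $\succ_i''$ from $\succ_i$ by moving $\emptyset$ to just below $j$. The run at $(\succ_i'',\succ_{-i})$ agrees with the run at $\succ$ through the step in which $j$ rejects $i$. After that she has nowhere to apply. So $\alpha=\varphi(\succ_i'',\succ_{-i})$ leaves her unassigned, although $j$ is acceptable under $\succ_i''$. By Lemma~\ref{lem:DA}, $\alpha$ and $\beta$ are compliant at their respective profiles. This contradicts Lemma~\ref{lem:count}.

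\medskip

\noindent\textit{Uniqueness.} Let $\psi$ be any compliant, strategy-proof mechanism, and let $\beta$ be any assignment that is compliant at $\succ$. Then
\begin{equation}\label{eq:best}
\psi(\succ)(i)\succeq_i\beta(i)\qquad\text{for every }i\in\cI .
\end{equation}
If $\beta(i)=\emptyset$, this is individual rationality. Otherwise, let $i$ report that her job $j$ under $\beta$ is her only acceptable job. By Lemma~\ref{lem:count}, $\psi$ then gives her a job, and by individual rationality that job is $j$. Strategy-proofness now gives \eqref{eq:best}.

Since $\varphi$ is also compliant and strategy-proof, \eqref{eq:best} applies both to $\psi$ with $\beta=\varphi(\succ)$ and to $\varphi$ with $\beta=\psi(\succ)$. So the two mechanisms give everyone the same job (or none) at every profile. By Lemma~\ref{lem:demand}, $\psi=\varphi$. \qed

\subsection{Proof of Theorem \ref{thm:pareto}}

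Let $\beta$ be the outcome of a compliant mechanism at $\succ$. By \eqref{eq:best} applied to $\varphi$, everyone weakly prefers $\varphi(\succ)$ to $\beta$. If nobody prefers it strictly, the two assignments give everyone the same job (or none), and they are equal by Lemma~\ref{lem:demand}. So $\varphi(\succ)$ Pareto dominates $\beta$ whenever the two differ. \qed

\end{document}
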